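\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,hyperref}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\title{A Multi-level Quantum Query Speedup for Markov Chains\\ without Reversibility or a Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one step of an expensive Markov chain, and of a cheaper approximation, can be taken coherently, and that their transition probabilities are within Hellinger distance $\eta$. We prepare a whole trajectory of length $T$, to error $\epsilon$, with $\CO(\eta T+\sqrt{T\log(1/\epsilon)})$ queries to the chain and $\CO(T)$ queries to the approximation. No reversibility, spectral gap or warm start is needed. For a geometric hierarchy whose costs grow faster than its errors decay, and whose two finest levels are within $T^{-1/2}$, the total query cost at constant error is that of $\CO(\sqrt T)$ steps at the finest level, however many levels there are. Under the Hellinger assumption alone, with $\eta\ge 2/\sqrt T$, we prove that $\Omega(\eta T)$ quantum and $\Omega(T)$ classical queries are necessary. For smooth chains the algorithm can build its own hierarchy. For finely discretized transition densities on $[0,1]^d$ that are bounded below and have H\"older smoothness $s>0$, the quantum query complexity of a trajectory is $\Theta(T^{(2d+s)/(2d+2s)})$, while a classical sampler must draw $\Theta(T)$ transitions.
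\end{abstract}

\section{Introduction}

Many sampling methods in scientific computing run a Markov chain for a long time $T$, and when the chain discretizes a continuous system, every accurate step is expensive. Quantum walks \cite{szegedy} can replace the relaxation time $1/\delta$ by $1/\sqrt\delta$, provided that the chain is reversible and that the initial state has a good overlap with the stationary state. Such a warm start is usually obtained from a slowly varying sequence of chains \cite{wocjan}. Quantum fast-forwarding \cite{apers} also requires reversibility. For nonreversible chains, Claudon, Piquemal and Monmarch\'e \cite{claudon} construct a reflection through the stationary state, using either the time reversal or an approximate form of reversibility. Multi-level ideas \cite{giles} have entered quantum algorithms mainly as a way to estimate expectations and observables \cite{an,li26}. Li \cite{li22} proposed to use them for mixing. He lets the Ulam-Galerkin discretization at each resolution warm start the next one, and arrives at a total cost of about $1/\sqrt\delta$ steps at the finest resolution. This argument assumes that all levels are reversible, with comparable gaps. Discretizations of general dynamical systems are not reversible, and it is natural to ask how much speedup a hierarchy provides by itself.

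This paper gives matching upper and lower bounds for that question in the query model. The coarse chains are used to warm start \emph{each transition} of the fine chain. The $T$ small corrections that remain can share their queries, although every transition depends on the outcome of the previous one. If two chains are within Hellinger distance $\eta$, then $\CO(\eta T+\sqrt{T\log(1/\epsilon)})$ fine queries produce the entire trajectory. The construction extends to any number of levels without a constant factor being lost per level (Theorem \ref{thm:upper}). Without further assumptions, the term $\eta T$ is necessary once $\eta^2T\ge4$, and a classical algorithm then needs $T/2$ fine queries (Theorem \ref{thm:lower}). When only the finest chain is given, and it discretizes a H\"older density that is bounded below, we build the coarse levels along the way and obtain the optimal number of queries, which is sublinear in $T$ in every fixed dimension (Theorem \ref{thm:holder}).

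The closest earlier ideas come from query complexity. Lin and Lin \cite{lin} and Beigi and Taghavi \cite{beigi} showed that a classical computation with $T$ queries, of which all but $G$ can be guessed, needs only $\CO(\sqrt{TG})$ quantum queries. Theorem \ref{thm:upper} is an analogue for coherent sampling. Their bound applies directly to two coupled simulators, but for a smooth perturbation these disagree with probability of order $\eta$, which gives $\sqrt\eta\,T$ rather than $\eta T$. Our circuit is a transducer in the sense of Belovs, Jeffery and Yolcu \cite{by,bjy}. We take from them the catalyst argument and the idea of calling different oracles at different rates; see \cite{cag} for a recent use of transducers with quantum walks. A quadratic saving also appears in the superreplication of gates \cite{dur,chiribella}, which concerns parallel uses of a gate of fixed dimension. Here the steps are sequential, and the query bounds of Theorem \ref{thm:upper} do not depend on the size of the state space.

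\medskip
\emph{Problem Setup. ---} Let $P$ be a stochastic matrix on a finite set $S$, and let $\bot\notin S$ be a blank symbol. We access $P$ through the operation from which quantum walks are built,
\begin{equation}\label{oracle}
U=\sum_{x}\ket x\bra x\otimes U_x,\qquad U_x\ket\bot=p_x:=\sum_{y\in S}\sqrt{P(x,y)}\,\ket y .
\end{equation}
A query is a controlled application of $U$ or $U^\dagger$, and an algorithm must work for all unitaries $U_x$ satisfying \eqref{oracle}. The Hellinger distance to a second chain $Q$, with rows encoded by $q_x$, is given by
\[
H_x(P,Q)^2=1-\langle p_x,q_x\rangle=\tfrac12\norm{p_x-q_x}^2,\qquad H(P,Q)=\max_xH_x(P,Q).
\]

\medskip
\noindent\emph{Problem:} Given $x_0\in S$, $T\ge1$ and $0<\epsilon\le\frac12$, prepare to error $\epsilon$ the path state
\begin{equation}\label{path}
\Psi=\sum_{x_1,\dots,x_T}\sqrt{P(x_0,x_1)\cdots P(x_{T-1},x_T)}\;\ket{x_0,x_1,\dots,x_T}.
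\end{equation}

Measuring $\Psi$ gives a trajectory $X_0,\dots,X_T$. When $T$ exceeds the mixing time, $X_T$ is an approximate sample from the stationary distribution $\pi$. We do not prepare the state $\sum_x\sqrt{\pi(x)}\ket x$, which is the target in \cite{wocjan,li22}.

\medskip
\noindent\emph{Main Assumption: We are given chains $P_0,\dots,P_r=P$ on $S$. A query to $P_\ell$ costs $C_\ell$, with $0<C_0\le\dots\le C_r$, and there are known numbers $\eta_\ell\in(0,1]$ such that}
\begin{equation}\label{hier}
H(P_\ell,P_{\ell-1})\le\eta_\ell,\qquad 1\le\ell\le r.
\end{equation}
We set $\eta_0=1$. The cost of an algorithm is the total cost of its queries.

\medskip
\emph{The Ulam-Galerkin hierarchy. ---} Let $K(x,y)$ be a transition density on $[0,1]^d$. For a dyadic number $h$, cut the cube into cells of side $h$, and let $K_h$ be the average of $K$ over each pair of cells. The Ulam chain \cite{ulam} moves between cells with probabilities $h^dK_h$, and we denote it by $P^{(h)}$. A coarse Ulam chain is regarded as a chain on the finest cells by choosing the trailing digits of the new state uniformly. In \eqref{oracle} this only adds Hadamard gates, which is the interpolation used in \cite{li22}. If $K$ is Lipschitz and bounded below, the resolutions $h=2^{-\ell}$ satisfy \eqref{hier} with $\eta_\ell=\CO(2^{-\ell})$.

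\medskip
\emph{Passing between two levels. ---} Fix $\ell\ge1$ and a current state $x$. Let $p$ and $q$ encode the rows of $P_\ell$ and $P_{\ell-1}$ at $x$, and put
\[
p_\pm=\tfrac12(p\pm q),\qquad c=\langle p,q\rangle\in[0,1],\qquad \sigma=\ket0p_++\ket1p_- .
\]
Then $p_+\perp p_-$ and $\norm{p_\pm}^2=(1\pm c)/2$. In particular $\norm{p_-}^2=H_x(P_\ell,P_{\ell-1})^2/2$. If $\Pi$ is the projection onto $p_+$, the reflection $2\Pi-I$ maps $q=p_+-p_-$ to $p$. It moves only the small component $p_-$, and we want to pay mainly for that component.

The unit vector $\sigma$ is obtained from $(\ket0p+\ket1q)/\sqrt2$ by a Hadamard gate. Hence $R=2\sigma\sigma^\dagger-I$ uses two queries to each of the two levels, and costs at most $4C_\ell$. We place $R$ in a feedback loop that is weakly coupled to the computation. Choose $\alpha\in(0,1]$, and let $\rho=1-\alpha$ and $\theta=\sqrt{1-\rho^2}$. At time $i$, an input vector $\xi[i]$ meets the vector $u[i]=\ket0u_0[i]+\ket1u_1[i]$ returning from the loop. They produce an output $\xi'[i]$, and a vector $v[i]=\ket0v_0[i]+\ket1v_1[i]$ that returns $n\ge1$ time units later:
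\begin{equation}\label{loop}
\xi'[i]=\rho\,\xi[i]+\theta u_0[i],\quad v_0[i]=\theta\,\xi[i]-\rho u_0[i],\quad v_1[i]=u_1[i],\quad u[i+n]=Rv[i].
\end{equation}
We describe sequences by generating functions $\xi(z)=\sum_{i\ge0}\xi[i]z^i$, and write $\phi_a(\zeta)=(a+\zeta)/(1+a\zeta)$, with $\phi_1\equiv1$. All lemmas are proved in the appendices.

\begin{lemma}\label{lmm:loop}
If the loop is initially empty, then $\xi'(z)=G(z^n)\xi(z)$, where
\[
G(\zeta)=a_+(\zeta)\Pi+a_-(\zeta)(I-\Pi),\qquad a_+(\zeta)=\phi_\rho\big(\zeta\phi_c(\zeta)\big),\quad a_-(\zeta)=\phi_\rho(-\zeta).
\]
One has $G(1)q=p$, and $\norm{G(\zeta)}\le1$ for $|\zeta|\le1$. If $|\zeta-1|\le\mu\le\alpha/4$, then
\begin{equation}\label{apm}
|a_+(\zeta)-1|\le3\alpha\mu,\qquad |a_-(\zeta)+1|\le4\mu/\alpha.
\end{equation}
Furthermore, \eqref{loop} has a constant solution with $\xi=q$, $\xi'=p$ and $\norm u^2\le\alpha+H_x(P_\ell,P_{\ell-1})^2/\alpha$.
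\end{lemma}

With $\alpha=\eta_\ell$, the last statement says that an exact correction from $q$ to $p$ places a weight of only $2\eta_\ell$ on the oracle.

\medskip
\emph{The multilevel circuit. ---} Let $\mathcal H$ be the space of $T+1$ registers over $S\cup\{\bot\}$, and let $\Psi^0=\ket{x_0,\bot,\dots,\bot}$. The operators of step $t$ act on register $t$ and are controlled by register $t-1$. One step of the chain follows the diagram
\begin{equation}\label{diag}
\ket\bot\xrightarrow{\ \text{query to }P_0\ }p_{0,x}\xrightarrow{\ \text{loop }1\ }p_{1,x}\xrightarrow{\ \text{loop }2\ }\cdots\xrightarrow{\ \text{loop }r\ }p_{r,x}.
\end{equation}
Choose couplings $\alpha_\ell\in(0,1]$ with $\alpha_0=1$, and positive weights $w_0,\dots,w_r$ with sum $1$. Level $\ell$ is given the delay
\begin{equation}\label{delay}
n_\ell=\Big\lfloor\frac{Mw_\ell}{\alpha_\ell}\Big\rfloor\ge\frac{Mw_\ell}{2\alpha_\ell},\qquad\text{where } M=\max_\ell\frac{\alpha_\ell}{w_\ell}\ge1.
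\end{equation}

An address register splits the workspace into a direct sum of the following parts:
\begin{itemize}
\item $J$ \emph{carriers}, numbered $0,\dots,J-1$, each a copy of $\mathcal H$;
\item \emph{slots} $(t,0,j)$ for $1\le t\le T$ and $j\in\mathbb Z_{n_0}$, each a copy of $\mathcal H$;
\item \emph{slots} $(t,\ell,j)$ for $1\le t\le T$, $1\le\ell\le r$ and $j\in\mathbb Z_{n_\ell}$, each a copy of $\mathbb C^2\otimes\mathcal H$.
\end{itemize}
The circuit has rounds $i=0,\dots,J-1$. The last index of a slot is read modulo its delay, and round $i$ consists of three unitary operations.
\begin{enumerate}
\item For $\ell=1,\dots,r$ in turn, and for all $t$ at once, apply the matrix $\left(\begin{smallmatrix}\rho_\ell&\theta_\ell\\\theta_\ell&-\rho_\ell\end{smallmatrix}\right)$ of \eqref{loop} to the pair formed by slot $(t,0,i)$ and the $\ket0$ half of slot $(t,\ell,i)$.
\item Shift contents cyclically: carrier $i\to(1,0,i)\to\dots\to(T,0,i)\to$ carrier $i$.
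\item For each $\ell$ such that $n_\ell$ divides $i+1$, apply to all slots $(t,\ell,j)$ the operator of step $t$ and level $\ell$. This is the oracle of $P_0$ if $\ell=0$, and the reflection $R$ otherwise.
\end{enumerate}
Since $t$ and $j$ are held in the address register, operation 3 serves all slots of one level with a \emph{single} controlled call. Thus the operator of level $\ell$ is called at most
\begin{equation}\label{calls}
\frac J{n_\ell}\le\frac{2J\alpha_\ell}{Mw_\ell}
\end{equation}
times.

A vector written into a slot of level $\ell$ in round $i$ is read in round $i+n_\ell$, and operation 3 acts on it exactly once in between. Each loop therefore obeys \eqref{loop}, and level $0$ applies its oracle with delay $n_0$. These recurrences have constant coefficients. Consequently, if the slots start empty and every carrier starts with $J^{-1/2}\Psi^0$, then carrier $i$ ends with
\begin{equation}\label{output}
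J^{-1/2}\sum_{j\le i}\Phi_j .
\end{equation}
Here the $\Phi_j$ are the Taylor coefficients of the rational function
\[
\Phi(z)=F_T(z)\cdots F_1(z)\Psi^0,\qquad F_t(z)=z^{n_0}\,G_{t,r}(z^{n_r})\cdots G_{t,1}(z^{n_1})\,U_{t,0},
\]
where $U_{t,0}$ is the oracle of $P_0$ and $G_{t,\ell}$ is the operator of Lemma \ref{lmm:loop}, both at step $t$. By Diagram \eqref{diag}, $\Phi(1)=\Psi$ exactly.

\medskip
\emph{Approximation properties. ---} It remains to recover $\Phi(1)$ from the partial sums \eqref{output}. The poles of $\Phi$ can lie very close to the unit circle, and the series may converge slowly. We only need to control $\Phi$ near $z=1$.

\begin{lemma}\label{lmm:growth}
Assume \eqref{hier} and $L:=\log_2(1/\epsilon)\le T$. Choose $\alpha_\ell=\max\{\eta_\ell,\sqrt{L/T}\}$ and $\lambda=L/(100MT)$. Then $\Phi$ has no poles in
\[
\Omega_\lambda=\{|z|\le1\}\cup\{|z-1|\le\lambda\},
\]
and $\norm{\Phi(z)}\le1/\epsilon$ there.
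\end{lemma}

\begin{lemma}\label{lmm:window}
Let $0<\lambda\le1$, and let $\Phi$ be a vector-valued function that is analytic near $\Omega_\lambda$, with $\norm\Phi\le A$ on $\Omega_\lambda$. For an integer $k\ge1$, put $J=2k\lceil4/\lambda\rceil$. There is a probability vector $(b_0,\dots,b_{J-1})$, depending only on $k$ and $\lambda$, such that $b_i\le2/J$ and
\[
\Big\|\sum_ib_i\sum_{j\le i}\Phi_j-\Phi(1)\Big\|\le2^{1-k}A.
\]
\end{lemma}

\medskip
\emph{Overall Query Cost. ---} We can now state the main upper bound. Its implied constants are absolute.

\begin{theorem}\label{thm:upper}
The path state \eqref{path} of $P_r$ can be prepared by a unitary circuit, to Euclidean error $\epsilon$, at cost
\begin{equation}\label{cost}
\CO\bigg(\Big(\sum_{\ell=0}^r\sqrt{C_\ell N_\ell}\Big)^2\bigg)
\end{equation}
in either of the following cases.
\begin{enumerate}
\item[(a)] The hierarchy satisfies \eqref{hier}, and $N_\ell=\eta_\ell T+\sqrt{T\log_2(1/\epsilon)}$.
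\item[(b)] It satisfies only $\frac1T\sum_{t<T}\E\,H_{X_t}(P_\ell,P_{\ell-1})^2\le\eta_\ell^2$ along the trajectories of $P_r$ from $x_0$, and $N_\ell=\eta_\ell T/\epsilon^2$.
\end{enumerate}
For $r=1$, it suffices to make $\CO(N_1)$ queries to $P_1$ and $\CO(N_0)$ queries to $P_0$.
\end{theorem}

\begin{proof}
(a) If $L>T$, then $N_r\ge T$ and we simply query $P_r$ $T$ times. Otherwise, take the parameters of Lemma \ref{lmm:growth}, and apply Lemma \ref{lmm:window} with $k=\lceil2L\rceil+k_0$ for a constant $k_0$. Then $J=\CO(L/\lambda)=\CO(MT)$. By \eqref{output}, the component of the final state along the address vector $\sum_ib_i\ket{\text{carrier }i}/\norm b_2$ is $a\Psi'$, where
\[
a=\frac1{\sqrt J\,\norm b_2}\ge\frac1{\sqrt2},\qquad\norm{\Psi'-\Psi}\le2^{1-k_0}\epsilon.
\]
The number $a$ is known, so rotating one more qubit lowers it to exactly $\frac12$. The marked component then has norm $\sin\vartheta$ with $\vartheta=\frac\pi6+\CO(2^{-k_0}\epsilon)$. One round of amplitude amplification \cite{bhmt}, which uses the circuit or its inverse three times, changes this norm to $\sin3\vartheta$ and preserves the direction $\Psi'$. For $k_0$ large enough, the result is within $\epsilon$ of $\Psi$ tensored with a known ancilla state.

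(b) Take $\alpha_\ell=\eta_\ell$. Applying the last part of Lemma \ref{lmm:loop} to each history gives a constant solution of all the recurrences, in which every carrier enters as $\Psi^0$ and leaves as $\Psi$. Its slots have total squared norm
\[
W\le n_0T+\sum_{\ell\ge1}n_\ell\sum_{t<T}\Big(\eta_\ell+\frac{\E\,H_{X_t}(P_\ell,P_{\ell-1})^2}{\eta_\ell}\Big)\le2MT.
\]
Multiply this solution by $J^{-1/2}$. Omitting the contents of the slots, at the beginning and at the end, causes an error of at most $2\sqrt{W/J}$. Hence $J=\lceil8MT/\epsilon^2\rceil$ suffices.

In both cases, \eqref{calls} gives $\CO(N_\ell/w_\ell)$ calls to the operator of level $\ell$, each of cost at most $4C_\ell$. Choosing $w_\ell$ proportional to $\sqrt{C_\ell N_\ell}$ yields \eqref{cost}. For $r=1$, the choice $w_0=w_1=\frac12$ yields the last statement.
\end{proof}

Part (b) has a simple form for two levels. If the relative entropy of the path law of $P_1$ with respect to that of $P_0$ is at most $\Lambda$, the chain rule and the inequality $2H^2\le\mathrm{KL}$ show that $\CO(\sqrt{T\Lambda})$ fine queries suffice at constant error. The proof of part (a) also applies, without change, when step $t$ is controlled by the $t$-th entry of a prescribed list of states. It then produces $T$ independent transitions from those states, a variant that we use below.

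The number of rounds is at most the number of queries, since some $n_\ell$ equals $1$, and each round has $\CO(r+1)$ rotations and arithmetic operations on the address register. Each call must also fetch registers $t-1$ and $t$ for $t$ in superposition. This takes $\CO(1)$ quantum random-access swaps, or about $T\log|S|$ ordinary gates. These operations are not included in \eqref{cost}.

\medskip
\emph{Lower bounds. ---} The quantum lower bounds follow from one lemma, which adapts the influence argument of Shi \cite{shi} to oracles that are close to each other. Two sign vectors are \emph{neighbors} if they differ in one coordinate.

\begin{lemma}\label{lmm:degree}
Let $P^\omega$, $\omega\in\{\pm1\}^n$, be chains with $H(P^\omega,Q)\le\eta$ for a fixed chain $Q$, and suppose that each entry $P^\omega(x,y)$ depends on at most one coordinate of $\omega$. If the output distributions of a quantum algorithm are at total variation distance at least $\frac14$ for all pairs of neighbors, then it makes at least $n/(768\eta)$ queries.
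\end{lemma}

\begin{theorem}\label{thm:lower}
Let $0\le\ell\le r$ and $\eta_\ell^2T\ge4$. Consider an algorithm that samples $X_T$ to total variation error $\frac14$ for every hierarchy satisfying \eqref{hier}, on any finite state space. In the worst case, its number of queries to the levels $\ell,\dots,r$ is $\Omega(\eta_\ell T)$ if it is quantum. It is more than $T/2$ if the algorithm is classical, even when a query reveals a whole row of the transition matrix. Both bounds also hold for sampling the stationary distribution of $P_r$ under the promise that its mixing time is at most $c_0T$, where $c_0$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\nu_1,\dots,\nu_T$ be distributions on a finite alphabet, and let $\nu$ be their product. The states are the words of length at most $T$. A word of length $t<T$ is extended by a letter drawn from $\nu_{t+1}$. A word of length $T$ is erased with probability $1/(19T)$, and is otherwise kept. Starting from the empty word, $X_T$ has law $\nu$.

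The stationary distribution gives mass $\frac{19}{20}$ to complete words, with conditional law $\nu$. To bound the mixing time, note that from any state the word is complete within $T$ steps. With probability at least $(1-e^{-1/19})\frac{17}{19}$, it is erased within the next $T$ steps and not erased again by time $3T$. The lengths evolve independently of the letters, so every row of $P^{3T}$ dominates a constant multiple of $\nu$. The mixing time is thus $\CO(T)$. For either task, the output of the algorithm is within $0.3$ of $\nu$.

We let the levels $\ell,\dots,r$ all equal this chain, and we let the lower levels use uniform letters. Write $\eta=\eta_\ell$.

For the quantum bound, take $n=\lfloor\eta^2T/4\rfloor$, the alphabet $\{1,\dots,n\}\times\{\pm1\}$, and
\[
\nu_t(j,\pm1)=\frac{1\pm\eta\,\omega_j}{2n}.
\]
Since $|\sqrt{1\pm\eta}-1|\le\eta$, assumption \eqref{hier} holds. For neighbors, the overlap $\sum\sqrt{\nu\nu'}$ of the two product laws is
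\[
\Big(1-\frac{1-\sqrt{1-\eta^2}}n\Big)^T\le e^{-\eta^2T/(2n)}\le e^{-2}.
\]
Total variation distance is at least one minus the overlap, so the outputs are at distance at least $1-e^{-2}-0.6>\frac14$. The lower levels do not depend on $\omega$, and Lemma \ref{lmm:degree} gives $\Omega(n/\eta)=\Omega(\eta T)$ queries to the others.

For the classical bound, take $n=\lfloor\eta^{-2}\rfloor+1$ letters, and let $\nu_t$ be uniform on all letters but one, $z_t$. The squared Hellinger distance to the uniform law is $1-\sqrt{1-1/n}\le\eta^2$. Draw the $z_t$ independently and uniformly. A row reveals at most one of them. After at most $T/2$ queries, the output is a complete word avoiding every $z_t$ with probability at most $(1-1/n)^{T/2}\le e^{-\eta^2T/4}\le e^{-1}$. Correctness requires probability at least $0.7$.
\end{proof}

\begin{corollary}\label{cor:geo}
Assume \eqref{hier} with $\eta_\ell\asymp2^{-\beta\ell}$ and $C_\ell\asymp2^{\gamma\ell}$, for fixed positive $\beta\ne\gamma$. The path state can be prepared at cost
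\[
\CO\Big(C_r\big(\eta_rT+\sqrt{T\log(1/\epsilon)}\big)\Big)\ \text{ if }\gamma>\beta,\qquad
\CO\Big(T+C_r\sqrt{T\log(1/\epsilon)}\Big)\ \text{ if }\gamma<\beta,
\]
with constants independent of $r$. If $\eta_r\asymp T^{-1/2}$, the optimal worst-case cost of sampling a trajectory to error $\frac14$, over all such hierarchies, is $\Theta(T+C_r\sqrt T)$ for quantum algorithms and $\Theta(C_rT)$ for classical ones.
\end{corollary}

\begin{proof}
The sum in \eqref{cost} is bounded by two geometric series. For the lower bounds, apply Theorem \ref{thm:lower} at level $0$ and at the last level with $\eta_\ell^2T\ge4$, which is within $\CO(1)$ of $r$. Running $P_r$ gives the classical upper bound.
\end{proof}

The accuracy $T^{-1/2}$ is the natural one, because squared Hellinger errors add up along a trajectory. To compare with \cite{li22}, consider the Ulam hierarchy of a Lipschitz density that is bounded below, in fixed dimension $d\ge2$. Charge each query in proportion to the length $h^{-d}$ of a row, as in the cost model used there. Then $\beta=1$ and $\gamma=d$. If the finest chain has ergodicity coefficient $1-\delta$, we may take $T=\lceil\delta^{-1}\ln(1/\epsilon)\rceil$. Whenever $h_{\min}\le\sqrt\delta$, a stationary sample with error $\CO(\epsilon)$ therefore costs $\CO(\delta^{-1/2}\log(1/\epsilon))$ finest steps. No level has to be reversible, and nothing is assumed about the gaps or stationary distributions of the coarse levels.

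\medskip
\emph{Building the hierarchy. ---} Suppose finally that only the finest chain can be queried. Fix $d\ge1$, $s>0$ and $B\ge2$; constants may now depend on these three numbers. Let $\mathcal K$ be the class of transition densities on $[0,1]^d$ with $K\ge1/B$ and H\"older norm $\norm K_{C^s([0,1]^{2d})}\le B$. We are given the oracle of $P^{(h)}$ at any dyadic resolution
\begin{equation}\label{fine}
h\le T^{-1/\min\{s,1\}},
\end{equation}
so that $\norm{K_h-K}_\infty=\CO(1/T)$. A coarse chain can be estimated from data by a Galerkin projection onto piecewise polynomials.

\begin{lemma}\label{lmm:galerkin}
Let $K\in\mathcal K$, assume \eqref{fine}, and let $g\in[h,1]$ be dyadic with $g^s\ge1/T$. From $T_g=g^{-d}\lceil g^{-d-2s}\rceil$ independent transitions of $P^{(h)}$, whose starting states are drawn in advance, one can compute a chain $Q_g$ on the same state space such that $H(P^{(h)},Q_g)=\CO(g^s)$, except with probability $g^{-d}\exp(-g^{-d/2})$.
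\end{lemma}

Once $Q_{2g}$ is known, its steps require no queries, and Theorem \ref{thm:upper} uses it to produce the data for the next resolution cheaply:
\begin{equation}\label{boot}
\cdots\longrightarrow Q_{2g}\xrightarrow{\ \text{Theorem \ref{thm:upper}}\ }T_g\text{ transitions}\xrightarrow{\ \text{Lemma \ref{lmm:galerkin}}\ }Q_g\longrightarrow\cdots .
\end{equation}
Successive refinement of an estimate is also used for unitary tomography in \cite{hkot}.

\begin{theorem}\label{thm:holder}
For $K\in\mathcal K$ and $h$ satisfying \eqref{fine}, the path state of $P^{(h)}$ can be prepared to trace distance $1/T$ with
\[
\CO\big(T^{\frac{2d+s}{2d+2s}}\big)
\]
queries to $P^{(h)}$. Every quantum algorithm that samples the trajectory to total variation error $\frac14$ for all $K\in\mathcal K$ needs this many queries, up to a constant factor. A classical algorithm that draws transitions from states of its choice needs $\Omega(T)$ of them.
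\end{theorem}

\begin{proof}
We may assume that $T$ is large. Choose dyadic numbers $g_*\asymp T^{-1/(2d+2s)}$ and $g_0\asymp\sqrt{g_*}$. Compute $Q_{g_0}$ from $T_{g_0}=\CO(\sqrt T)$ direct queries, and follow \eqref{boot} down to $g_*$. At each stage, use the two-level case of Theorem \ref{thm:upper}(a) for prescribed starting states, with error $T^{-2}$, and measure the result. The number of queries at resolution $g$ is
\[
\CO\big(g^sT_g+\sqrt{T_g\log T}\big)=\CO(g^{-2d-s}),
\]
since $1/g$ is at least a fixed power of $T$. These numbers sum to $\CO(g_*^{-2d-s})$. Finally, prepare the path state with $Q_{g_*}$ as the coarse chain and error $T^{-2}$, using $\CO(g_*^sT+\sqrt{T\log T})$ queries. Both totals have the stated order. There are $\CO(\log T)$ stages, each of which contributes $\CO(T^{-2})$ to the error, including the failure probability in Lemma \ref{lmm:galerkin}.

For the lower bounds, let $K,K'$ be transition densities with values in $[\frac12,\frac32]$, and let $\Psi,\Psi'$ be the path states of their Ulam chains. The matrix $D=h^d\sqrt{K_hK_h'}$ has entries at least $h^d/2$ and row sums $1-H_x^2$. The row sums of $D^2$ are therefore at most $1-\frac12h^d\sum_yH_y^2$. Since $(\sqrt a-\sqrt b)^2\ge(a-b)^2/6$ on $[\frac12,\frac32]$, and $\langle\Psi,\Psi'\rangle$ is a row sum of the $T$-th power of $D$,
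\begin{equation}\label{overlap}
\langle\Psi,\Psi'\rangle\le\Big(1-\tfrac1{24}\norm{K_h-K_h'}_{L^2}^2\Big)^{\lfloor T/2\rfloor}.
\end{equation}

We use the standard hypercube of bumps \cite{tsybakov}. Fix a smooth $\varphi\ne0$ with compact support in $(0,1)^{2d}$, $|\varphi|\le1$ and $\int\varphi(x,y)\,dy=0$. Let $\varphi_1,\dots,\varphi_n$ be its copies, of the same height, on the $n=g^{-2d}$ dyadic boxes of side $g$. Put
\[
K^\omega=1+a_0g^s\sum_j\omega_j\varphi_j .
\]
For a small constant $a_0>0$, these densities lie in $\mathcal K$ and take values in $[\frac12,\frac32]$. Their Ulam chains are within Hellinger distance $a_0g^s$ of the uniform chain, and each entry depends on one sign. Choose $g\asymp T^{-1/(2d+2s)}$ with a sufficiently large constant. Then $h/g\to0$, so $\norm{K_h^\omega-K_h^{\omega'}}_{L^2}^2\asymp g^{2d+2s}$ for neighbors, and \eqref{overlap} is at most $\frac14$. The path laws are at distance at least $\frac34$, and the outputs of the algorithm at distance at least $\frac14$. Lemma \ref{lmm:degree} gives $\Omega(g^{-2d-s})$ queries, as claimed.

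For the classical bound, take $K^\pm=1\pm a_1T^{-1/2}\varphi$ with a large constant $a_1$. By \eqref{overlap}, the two outputs must again be at distance at least $\frac14$. The two chains have $H^2=\CO(1/T)$. After $m$ adaptive draws, the laws of the transcripts have overlap at least $(1-H^2)^m$, and hence distance at most $\sqrt{2mH^2}$. This forces $m=\Omega(T)$.
\end{proof}

For Lipschitz densities on an interval the complexity is $\Theta(T^{3/4})$, and the exponent tends to $\frac12$ as $s$ grows. The final correction step is essential to the algorithm. Continuing \eqref{boot} until the estimated chain could be run on its own, at $g^s\asymp T^{-1/2}$, would take $T^{1/2+d/s}$ queries, which is sublinear only for $s>2d$.

\medskip
\emph{Summary.} Cheap approximations that are close in Hellinger distance reduce the number of quantum queries to an accurate Markov chain by up to a quadratic factor. The saving holds for whole trajectories from any initial state, without reversibility. At constant error, the bounds are tight for two levels with $\eta^2T\ge4$, for the geometric hierarchies of Corollary \ref{cor:geo} with $\eta_r\asymp T^{-1/2}$, and for the H\"older classes of Theorem \ref{thm:holder}. They are query bounds, and the number of cheap operations remains at least linear in $T$. In the borderline case $\beta=\gamma$, our upper and lower bounds differ by a factor of order $r^2$. We also leave open the exponent in Theorem \ref{thm:holder} when the oracle leaves an unknown auxiliary state next to its sample.

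\newpage
\appendix

\section{The response of one loop in Lemma \ref{lmm:loop}}

With $\zeta=z^n$, the last equation of \eqref{loop} reads $u=\zeta Rv$. The recurrences determine their solution uniquely, so it suffices to exhibit one for $\xi\perp p_+$ and one for $\xi=p_+$.

If $\xi\perp p_+$, take $v=\ket0v_0$ with $v_0$ parallel to $\xi$. Then $v\perp\sigma$, so $u_0=-\zeta v_0$ and $u_1=0$.

If $\xi=p_+$, take $v=y_0\ket0p_++y_1\ket1p_-$. Since $2\langle\sigma,v\rangle=(1+c)y_0+(1-c)y_1$,
\[
Rv=\big(cy_0+(1-c)y_1\big)\ket0p_++\big((1+c)y_0-cy_1\big)\ket1p_- .
\]
The condition $v_1=u_1$ holds for $y_1=\zeta(1+c)y_0/(1+c\zeta)$, and substitution gives $u_0=\zeta\phi_c(\zeta)v_0$.

In both cases $u_0=\kappa v_0$ for a scalar $\kappa$. The first two equations of \eqref{loop} then give
\[
v_0=\frac{\theta\,\xi}{1+\rho\kappa},\qquad\xi'=\Big(\rho+\frac{(1-\rho^2)\kappa}{1+\rho\kappa}\Big)\xi=\phi_\rho(\kappa)\,\xi,
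\]
which is the formula for $G$. The functions $\phi_a$, $0\le a\le1$, map the closed unit disc into itself, so $G$ is a contraction there. Also $a_\pm(1)=\pm1$, so $G(1)q=p$.

For \eqref{apm} we use
\[
\phi_a(\zeta)-1=\frac{(1-a)(\zeta-1)}{1+a\zeta},\qquad\phi_\rho(-\zeta)+1=\frac{(1+\rho)(1-\zeta)}{1-\rho\zeta}.
\]
The first denominator has modulus at least $1$ when $\operatorname{Re}\zeta\ge0$. Hence $|\phi_c(\zeta)-1|\le\mu$, then $|\zeta\phi_c(\zeta)-1|\le3\mu<1$, and finally $|a_+-1|\le3\alpha\mu$. The second denominator has modulus at least $\alpha-\mu\ge\alpha/2$, which gives the bound on $a_-$.

Setting $\zeta=1$ and $\xi=q=p_+-p_-$ in the formulas above gives the constant solution
\[
v=\frac\theta{1+\rho}\,\sigma-\frac\theta{1-\rho}\,\ket0p_- .
\]
Its two terms are orthogonal, so
\[
\norm u^2=\norm v^2=\frac{1-\rho}{1+\rho}+\frac{1+\rho}{1-\rho}\norm{p_-}^2\le\alpha+\frac{H_x^2}\alpha .
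\]

\section{Growth along the trajectory in Lemma \ref{lmm:growth}}

On the closed unit disc, Lemma \ref{lmm:loop} shows that all factors of $\Phi$ are contractions. Let $|z-1|\le\lambda$ and put $\alpha_*=\sqrt{L/T}$, so that $\alpha_*\le\alpha_\ell\le1$. By \eqref{delay}, $n_\ell\lambda\le w_\ell\alpha_*^2/(100\alpha_\ell)\le1$. Therefore
\[
|z^{n_\ell}-1|\le e^{n_\ell\lambda}-1\le2n_\ell\lambda\le\mu_\ell:=\frac{w_\ell\alpha_*^2}{50\alpha_\ell}.
\]
These numbers satisfy
\begin{equation}\label{sums}
\sum_{\ell=0}^r\frac{\mu_\ell}{\alpha_\ell}\le\frac1{50},\qquad\sum_{\ell=0}^r\mu_\ell\le\frac{\alpha_*}{50},\qquad\sum_{\ell=0}^r\alpha_\ell\mu_\ell=\frac{\alpha_*^2}{50}.
\end{equation}
In particular \eqref{apm} applies at every level, and there are no poles.

Fix the current state $x$. Write $G_\ell=G_\ell(z^{n_\ell})$, and define
\[
\xi_0=p_{0,x},\qquad\xi_\ell=G_\ell\,\xi_{\ell-1},\qquad e_\ell=\norm{\xi_\ell-p_{\ell,x}}.
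\]
At level $\ell$ we have $\norm{p_-}\le\alpha_\ell/\sqrt2$. By \eqref{apm}, $\norm{G_\ell}\le1+4\mu_\ell/\alpha_\ell$ and
\[
\norm{G_\ell\,p_{\ell-1,x}-p_{\ell,x}}\le3\alpha_\ell\mu_\ell+\frac{4\mu_\ell}{\alpha_\ell}\norm{p_-}\le6\mu_\ell.
\]
Thus $e_\ell\le(1+4\mu_\ell/\alpha_\ell)e_{\ell-1}+6\mu_\ell$, and \eqref{sums} gives $e_\ell\le6e^{4/50}\alpha_*/50\le\alpha_*/4$ for all $\ell$. It follows that
\[
\norm{\xi_{\ell-1}}^2\le2,\qquad\norm{(I-\Pi_\ell)\xi_{\ell-1}}\le\frac{\alpha_\ell}{\sqrt2}+\frac{\alpha_*}4\le\alpha_\ell .
\]
Now we use the orthogonality of the two eigenspaces of $G_\ell$. Since $(1+y)^2\le1+3y$ on $[0,1]$,
\[
\norm{\xi_\ell}^2\le\norm{\xi_{\ell-1}}^2+9\alpha_\ell\mu_\ell\norm{\Pi_\ell\xi_{\ell-1}}^2+\frac{12\mu_\ell}{\alpha_\ell}\norm{(I-\Pi_\ell)\xi_{\ell-1}}^2\le\norm{\xi_{\ell-1}}^2+30\alpha_\ell\mu_\ell .
\]
Together with $|z^{n_0}|\le1+\mu_0$ and $\alpha_0=1$, this gives
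\[
\norm{z^{n_0}\xi_r}^2\le\exp\Big(30\sum_{\ell=0}^r\alpha_\ell\mu_\ell\Big)=e^{0.6L/T}.
\]
The operator $F_t(z)$ appends the vector $z^{n_0}\xi_r$ to each history, and distinct histories remain orthogonal. Each step therefore multiplies the squared norm by at most $e^{0.6L/T}$. We conclude that $\norm{\Phi(z)}\le e^{0.3L}\le2^L=1/\epsilon$.

\section{Averaging the partial sums in Lemma \ref{lmm:window}}

Let $m=\lceil4/\lambda\rceil$. Let $\tau$ be the sum of $k+1$ independent random integers, of which $k$ are uniform on $\{1,\dots,m\}$ and one is uniform on $\{0,\dots,km-1\}$. Then $1\le\tau<J$. Set $b_i=\Pr[\tau=i+1]$. The last summand ensures that $b_i\le1/(km)=2/J$.

The residues at $0$ and $1$ give
\[
\sum_{j<\tau}\Phi_j-\Phi(1)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_\lambda}\frac{\Phi(z)z^{-\tau}}{1-z}\,dz.
\]
On the contour, $|z|\ge1$ and $|z-1|\ge\lambda$. Hence
\[
\Big|\frac1m\sum_{j=1}^mz^{-j}\Big|=\frac{|1-z^{-m}|}{m|z-1|}\le\frac\lambda{2|z-1|},\qquad|\E z^{-\tau}|\le\frac{2^{-k}\lambda}{|z-1|}.
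\]
The integral of $\lambda|z-1|^{-2}$ over the arc $|z-1|=\lambda$ is at most $2\pi$. On the rest of the contour $z=e^{\mathrm i\vartheta}$ with $\lambda\le|\vartheta|\le\pi$ and $|z-1|\ge2|\vartheta|/\pi$, so the integral there is at most $\pi^2/2$. The total is less than $4\pi$. Taking expectations in the contour formula proves the lemma.

\section{The progress made by one query in Lemma \ref{lmm:degree}}

Choose the oracle $U_x^\omega=I-2ee^\dagger$ with $e=(\ket\bot-p_x^\omega)/\sqrt2$, and define $U^Q$ in the same way. These oracles satisfy \eqref{oracle} and are their own inverses. For unit vectors, $\norm{ee^\dagger-e'e'^\dagger}\le\norm{e-e'}$, so $\norm{U^\omega-U^Q}\le2\eta$. A function of one sign is affine, so $U^\omega$ is a polynomial of degree at most $2$ in $\omega$.

Defer all measurements, and view the state $\psi(\omega)$ of the algorithm as a unit vector in the space of vector-valued functions on $\{\pm1\}^n$, with the uniform measure. Let $\mathcal N$ multiply each Fourier component by its degree. If $\omega^j$ is $\omega$ with coordinate $j$ flipped, then
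\[
\langle\psi,\mathcal N\psi\rangle=\frac14\sum_{j=1}^n\E\norm{\psi(\omega)-\psi(\omega^j)}^2 .
\]
This quantity starts at $0$. It ends at $n/64$ or more, since the total variation distance between two outputs is at most the Euclidean distance between the states. Gates that do not depend on $\omega$ leave it unchanged.

A query changes it by at most $\norm{[\mathcal N,\Delta]}$, where $\Delta$ is multiplication by $U^\omega-U^Q$. Write $\Delta=\sum_{|k|\le2}\Delta_k$, where $\Delta_k$ changes the degree by $k$. The formula
\[
\Delta_k=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ik\vartheta}e^{\mathrm i\vartheta\mathcal N}\Delta\,e^{-\mathrm i\vartheta\mathcal N}\,d\vartheta
\]
shows that $\norm{\Delta_k}\le2\eta$. Hence $\norm{[\mathcal N,\Delta]}=\norm{\sum_kk\Delta_k}\le12\eta$, and at least $n/(768\eta)$ queries are needed.

\section{The Galerkin estimate in Lemma \ref{lmm:galerkin}}

Fix a cell $\mathcal C$ of side $g$, and give $\mathcal C\times[0,1]^d$ the uniform probability measure. Draw $X$ uniformly in $\mathcal C$, take one transition of $P^{(h)}$ from the fine cell containing $X$, and draw $Y$ uniformly in the resulting fine cell. The pair $(X,Y)$ has density $K_h\le B$. We take $m=\lceil g^{-d-2s}\rceil$ independent pairs $(X_i,Y_i)$.

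Let $V$ be the space of functions that are polynomials of degree at most $\lceil s\rceil$ in each variable on every box $\mathcal C\times\mathcal C'$, where $\mathcal C'$ is a cell of side $g$. Then $\dim V=\CO(g^{-d})$. Rescaling to the unit box and using the equivalence of norms on polynomials, we have for $f\in V$
\begin{equation}\label{inverse}
\norm f_\infty=\CO(g^{-d/2})\norm f_2,\qquad\sup_{x\in\mathcal C}\norm{f(x,\cdot)}_{L^2}=\CO(1)\norm f_2 .
\end{equation}
For the same reason, the orthogonal projection $\Pi_V$ has norm $\CO(1)$ on $L^\infty$. By Taylor's theorem and \eqref{fine}, $K_h$ is within $\CO(g^s)$ of $V$ in $L^\infty$. Therefore
\begin{equation}\label{bias}
\norm{\Pi_VK_h-K_h}_\infty=\CO(g^s).
\end{equation}

For an orthonormal basis $\{f_j\}$ of $V$, set $\widehat K=\sum_j\big(\frac1m\sum_if_j(X_i,Y_i)\big)f_j$. Then
\[
Z:=\norm{\widehat K-\Pi_VK_h}_2=\sup_{f\in V,\ \norm f_2=1}\ \frac1m\sum_i\big(f(X_i,Y_i)-\E f\big),
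\]
and $\E Z\le\sqrt{B\dim V/m}=\CO(g^s)$. We use the following consequence of Bousquet's inequality \cite{bousquet}. If the functions in such a supremum have variance at most $v$ and satisfy $|f-\E f|\le b$, then with probability at least $1-e^{-u}$,
\[
Z\le2\,\E Z+\sqrt{\frac{2vu}m}+\frac{4bu}{3m}.
\]
Here $v=B$ and $b=\CO(g^{-d/2})$. With $u=g^{-d/2}$ we obtain $Z=\CO(g^s)$. By \eqref{inverse}, \eqref{bias} and a union bound over the $g^{-d}$ cells,
\[
\sup_x\norm{\widehat K(x,\cdot)-K_h(x,\cdot)}_{L^2}=\CO(g^s),
\]
except with probability $g^{-d}\exp(-g^{-d/2})$.

To obtain a chain, average $\widehat K$ over pairs of fine cells and replace all values below $1/B$ by $1/B$. Neither operation increases the error, because $K_h$ is constant on these pairs and is at least $1/B$. The square root is Lipschitz on $[1/B,\infty)$, so the square root of each row is within $\CO(g^s)$ of the unit vector $\sqrt{K_h(x,\cdot)}$ in $L^2$. Normalizing the rows at most doubles this distance, and the result defines $Q_g$.

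\end{document}
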